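# Factoring Invariant Functions Through the Orbit Space Without Loss of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ that is invariant under a group of isometries can be written as $h\circ\rho$, where $\rho$ embeds the orbit space into a Euclidean space. For the classical embedding by invariant polynomials, $h$ may retain only a fraction of the derivatives of $f$, and the embedding dimension grows with the group. We show that both losses can be avoided. For every crystallographic group on $\mathbb R^n$, and every compact subgroup of $O(n)$, there is a single bi-Lipschitz embedding, in dimension at most $2n^2+2n$, through which every invariant function factors with its smoothness intact. This holds simultaneously for all $\mathbf C^k$ and Hölder classes and for analytic functions. For crystallographic groups, the embedding can be made smooth at all points with trivial stabilizer or, with $n$ more coordinates, length-preserving. The proof expresses every invariant function as a signed sum of its own values at a few points, which depend on the orbit in a Lipschitz manner. For a compact group with a $q$-dimensional orbit space, $2q-1$ points suffice, and this number cannot be lowered in general.

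## 1 Introduction

One way to build symmetry into a statistical model is to pass its input through an embedding $\rho$ of the orbit space, and to apply an unconstrained model afterwards. Adams and Orbanz [1] develop this method for crystallographic groups. They show that the continuous invariant functions are exactly the compositions $f=h\circ\rho$ with continuous $h$.

Error bounds for kernel machines and neural networks depend on how many derivatives the target has, and the target the model sees is $h$ rather than $f$. The open problems in [1, §11] accordingly include the *forward distortion* of the data by $\rho$ and the *backward distortion* between $h$ and $f$. We construct an embedding that distorts distances by a bounded factor and does not reduce smoothness at all. Earlier work is discussed in Section 6.

### 1.1 An informal overview

**The obstacle.** Even functions on the line factor through $\rho(x)=x^2$. If $f(x)=|x|^s$, then $h(z)=z^{s/2}$, so half of the derivatives are lost. On the line, we can use $\rho(x)=|x|$ instead and choose $h=f$. That works because $|x|$ selects a point of each orbit continuously. For most groups no such selection exists. The group $\{\pm I\}$ on $\mathbb R^2$ is the simplest example.

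**Selecting points with signs.** For $(a,b)\in\mathbb R^2$, set $m=\min\{|a|,|b|\}$ if $ab>0$, and $m=0$ otherwise. Every function with $f(-x)=f(x)$ then satisfies

$$f(a,b)\;=\;f(|a|,|b|)\;-\;f(|a|-m,\,|b|-m)\;+\;f(|a|-m,\,m-|b|).$$

If $ab\le0$, the first two terms cancel, and if $ab>0$, the last two do. Each of the three arguments is an invariant Lipschitz function of $(a,b)$. Section 3 shows that such an identity exists for every compact group and, with weights, for every crystallographic group. The number of terms is linear in the dimension, however large the group is.

**The embedding.** We take the arguments on the right as the coordinates of $\rho$. In the example, $h(z_1,z_2,z_3)=f(z_1)-f(z_2)+f(z_3)$, which is as smooth as $f$. Section 4 states the general result, and Section 5 applies it to regression and kernels.

## 2 Preliminaries: Orbit spaces and sections

Throughout, $\mathbb G$ is either a **crystallographic group** on $\mathbb R^n$, that is, a discrete group of isometries with compact quotient, or a compact subgroup of $O(n)$. Finite groups count as compact. We write $\mathbb Gx$ for the orbit of $x$, $\mathbb G_x$ for its stabilizer, and $q$ for the dimension of $\mathbb R^n/\mathbb G$. Thus $q\le n$, with equality for discrete groups. The quotient metric is

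$$d_{\mathbb G}(x,y):=\min_{g\in\mathbb G}|gx-y|.$$

A map $F$ is **invariant** if $F(gx)=F(x)$ and **equivariant** if $F(gx)=gF(x)$. An invariant map has the same Lipschitz constant for $d_{\mathbb G}$ as for Euclidean distance. If it is Lipschitz on an invariant subset, it has an invariant Lipschitz extension to the whole space, given in each coordinate by McShane's formula $\inf_y\{F(y)+L|x-y|\}$.

A **section** over an invariant set $A$ is an invariant map $\sigma:A\to\mathbb R^n$ with $\sigma(x)\in\mathbb Gx$. If $S$ is an $L$-Lipschitz extension of a section over $A$, the triangle inequality shows

$$d_{\mathbb G}(x,S(x))\;\le\;(L+1)\operatorname{dist}(x,A).\tag{1}$$

## 3 Signed projectors

The projector of [1] is a section over all of $\mathbb R^n$, and is in general discontinuous. We replace it by the following object.

A **signed projector with $2k+1$ terms** consists of invariant Lipschitz maps $u_0,\dots,u_k,v_1,\dots,v_k:\mathbb R^n\to\mathbb R^n$ and $w_1,\dots,w_k:\mathbb R^n\to[0,1]$ such that

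$$f(x)\;=\;f(u_0(x))+\sum_{i=1}^k w_i(x)\big(f(u_i(x))-f(v_i(x))\big)\tag{2}$$

for every invariant $f:\mathbb R^n\to\mathbb R$ and every $x$. The maps do not depend on $f$, and no regularity is required of $f$.

### 3.1 Existence

**Theorem 1 (Crystallographic groups).** *Every crystallographic group on $\mathbb R^n$ has a signed projector with $2n+1$ terms. It can be chosen to be either (a) piecewise affine, or (b) infinitely differentiable at all points with trivial stabilizer.*

*Proof.* See Appendices A and B. ∎

**Theorem 2 (Compact groups).** *Every compact group $\mathbb G\subset O(n)$ has a signed projector with $2q-1$ terms, in which all weights are $w_i=1$ and all $u_i,v_i$ are positively homogeneous of degree one.*

*Proof.* See Appendix C. ∎

Each proof covers $\mathbb R^n$ by sets $A_0,\dots,A_k$ that have Lipschitz sections. It then moves $x$ through points $y_0,y_1,\dots$, in such a way that the $i$th step is either trivial or can be represented using the section over $A_i$. The next lemma records the conclusion.

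**Lemma 3.** *Fix $x$. Let $y_0=x,y_1,\dots,y_{k+1}$ be points, and set $w_0=1$ and $w_{k+1}=0$. Then (2) holds at $x$ if each $i=0,\dots,k$ satisfies one of the following:*

- *(T) $y_i=y_{i+1}$, $w_i=w_{i+1}$, and $u_i=v_{i+1}$.*
- *(L) $u_i\in\mathbb Gy_i$ unless $w_i=0$, and $v_{i+1}\in\mathbb Gy_{i+1}$ unless $w_{i+1}=0$.*

*Here $v_{k+1}$ is an auxiliary point that does not appear in (2).*

*Proof.* In either case, $w_if(y_i)-w_{i+1}f(y_{i+1})=w_if(u_i)-w_{i+1}f(v_{i+1})$. Sum over $i$. ∎

### 3.2 The number of terms

**Proposition 4.** *Let $\mathbb G=\{\pm I\}$ act on $\mathbb R^n$. Suppose $f=\sum_{j\le M}\varepsilon_j\,f\circ z_j$ holds for all smooth invariant $f$, with fixed signs $\varepsilon_j$ and continuous invariant maps $z_j$. Then $M\ge2n-1$.*

*Proof.* Let $P$ be the number of positive signs. Choosing $f=1$ shows $M=2P-1$. Fix a unit vector $x$. Choose $f\ge0$ with $f(x)=1$ that vanishes at all those points $z_j(x)$ which differ from $\pm x$. The identity then shows $z_j(x)=\pm x$ for some $j$ with $\varepsilon_j=1$. The map

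$$x\mapsto\big(\langle x,z_j(x)\rangle\big)_{j:\,\varepsilon_j=1}$$

from the unit sphere to $\mathbb R^P$ is therefore continuous, odd, and nowhere zero. The Borsuk–Ulam theorem gives $P\ge n$. ∎

Since $q=n$ for this group, the count in Theorem 2 is sharp.

## 4 Nonlinear representation: Factoring without loss

### 4.1 Representation theorem

Given a signed projector, set

$$\rho:=(u_0,\dots,u_k,v_1,\dots,v_k,w_1,\dots,w_k).$$

For an invariant function $f$, define a function of independent variables $a_i,b_i\in\mathbb R^n$ and $c_i\in\mathbb R$ by

$$Ef(a,b,c):=f(a_0)+\sum_{i=1}^kc_i\big(f(a_i)-f(b_i)\big).\tag{3}$$

For compact groups, we set $c_i=1$ and omit these coordinates. Let $Q$ be the set on which all $c_i\in[0,1]$. It is convex and contains $\Omega:=\rho(\mathbb R^n)$. We write $\|\cdot\|_{\mathbf C^r}$ for the largest supremum norm of a partial derivative of order at most $r$.

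**Theorem 5 (Lossless embedding).** *Let $\mathbb G$ be crystallographic and $N=2n^2+2n$, or let $\mathbb G$ be compact and $N=n(2q-1)$. There are an invariant map $\rho:\mathbb R^n\to\mathbb R^N$ and a linear operator $E$ with the following properties.*

1. *For some $C$ and all $x,y$,*
$$C^{-1}d_{\mathbb G}(x,y)\le|\rho(x)-\rho(y)|\le C\,d_{\mathbb G}(x,y).$$
2. *Every invariant function satisfies $f=Ef\circ\rho$.*
3. *If $f$ is of class $\mathbf C^r$, locally of class $\mathbf C^{r,\alpha}$, infinitely differentiable, or real analytic, then so is $Ef$ on $\mathbb R^N$. For every $r$,*
$$\|Ef\|_{\mathbf C^r(Q)}\le(2n+1)\|f\|_{\mathbf C^r(\mathbb R^n)}.$$
4. *If $\mathbb G$ is compact, $\rho$ is positively homogeneous of degree one, and $E$ maps each invariant polynomial to a polynomial of the same degree.*

*Proof.* Use the signed projector of Theorem 1 or 2. Claim 2 is (2), and claims 3 and 4 can be read off (3). The upper bound in claim 1 holds because the components of $\rho$ are invariant and Lipschitz.

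For the lower bound, fix $y$ and choose $f=d_{\mathbb G}(\cdot,y)$. This function is 1-Lipschitz. In the crystallographic case, it is also bounded by the diameter of the orbit space. By (3), $Ef$ is therefore $C$-Lipschitz on $Q$, with $C$ independent of $y$. Hence

$$d_{\mathbb G}(x,y)=Ef(\rho(x))-Ef(\rho(y))\le C|\rho(x)-\rho(y)|.\qquad∎$$

For crystallographic groups we can say more, using the following result.

**Fact 6** (Zalgaller and Krat, see [16]). *Consider a finite simplicial complex of dimension $n$ whose simplices carry Euclidean metrics that agree on common faces. It admits a continuous map to $\mathbb R^n$ that is an isometry on each simplex of some subdivision.*

**Corollary 7.** *Let $\mathbb G$ be crystallographic.*

*(a) The map $\rho$ in Theorem 5 can be chosen infinitely differentiable at all points with trivial stabilizer.*

*(b) Alternatively, it can be chosen such that $(\varepsilon\rho,Z):\mathbb R^n\to\mathbb R^{N+n}$ preserves the length of every rectifiable curve, for some $\varepsilon>0$ and some invariant piecewise affine map $Z$. This map is again bi-Lipschitz for $d_{\mathbb G}$, and invariant functions factor through it with the same smoothness.*

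*Proof.* For (a), use Theorem 1(b). For (b), use Theorem 1(a) and triangulate $\mathbb R^n/\mathbb G$ so that $\rho$ is affine on each simplex. Choose $\varepsilon$ such that $\varepsilon\rho$ is $\frac12$-Lipschitz. The quadratic forms $|\xi|^2-\varepsilon^2|D\rho\,\xi|^2$ are then positive definite and agree on common faces. Let $Z$ be the map Fact 6 provides for these metrics. Then $(\varepsilon\rho,Z)$ is an isometry on each simplex of a subdivision, and so preserves length. The outer function is $(z,z')\mapsto Ef(z/\varepsilon)$. ∎

### 4.2 Why the embedding cannot be smooth everywhere

The exceptional set in Corollary 7(a) is as small as possible. The argument adapts one of Cahill, Iverson and Mixon [8].

**Proposition 8.** *Let $\mathbb G$ be crystallographic, and let $\rho:\mathbb R^n\to\mathbb R^N$ be invariant and differentiable at a point $x_0$ with nontrivial stabilizer. Then some invariant $f\in\mathbf C^1$ is not of the form $h\circ\rho$ with $h\in\mathbf C^1$.*

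*Proof.* Let $A\ne I$ be the linear part of an element of the stabilizer. Then $D\rho(x_0)(A-I)=0$, so $D\rho(x_0)\xi=0$ for some unit vector $\xi$. For small $t>0$, we hence have $|\rho(x_0+t\xi)-\rho(x_0)|\le t\,\omega(t)$, where $\omega$ is continuous and strictly increasing with $\omega(0)=0$.

Set $f=\psi(d_{\mathbb G}(\cdot,x_0))$, where $\psi\in\mathbf C^1$ equals $\int_0^t\sqrt{\omega(2s)}\,ds$ near $0$ and is constant beyond a sufficiently small radius. Then $f\in\mathbf C^1$, and $\psi(t)\ge\frac t2\sqrt{\omega(t)}$ for small $t$. A representation $f=h\circ\rho$ would imply $\psi(t)\le Ct\,\omega(t)$, which fails as $t\to0$. ∎

**Remark 9.** Smoothness of $\rho$ also costs dimensions. Suppose $\rho$ is smooth and every smooth invariant function is a smooth function of $\rho$. Taylor expansion at a point shows that $N$ is at least the minimal number of generators of the polynomials invariant under its stabilizer. For integer shifts and permutations of $m$ points in $\mathbb R^m$, we have $n=m^2$, and this number is $\binom{2m}{m}-1$ at the origin. For finite cyclic groups acting on $\mathbb C^2$ by scalars, it is unbounded.## 5 Applications: Regression and kernels

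In this section, $\mathbb G$ is crystallographic.

**Regression.** Suppose the inputs have law $\mu$, and the regression function $f$ is invariant. For every measurable $h$, Theorem 5 gives

$$\|f-h\circ\rho\|_{\mathbf L_2(\mu)}=\|Ef-h\|_{\mathbf L_2(\rho_*\mu)}.$$

The new target $Ef$ has the same Hölder order as $f$. The new inputs lie in $\Omega$, which can be covered by $O(\varepsilon^{-n})$ balls of radius $\varepsilon$, since $\rho$ is Lipschitz. Risk bounds stated in terms of Hölder order and box dimension therefore apply to the invariant model with unchanged exponents. Such bounds are available for neural networks [17] and Gaussian kernel machines [13].

**Kernels.** Given a kernel $\kappa$ on $\mathbb R^n$ with reproducing kernel Hilbert space $\mathbb H$, define

$$\kappa_{\mathbb G}(x,y):=\kappa(u_0(x),u_0(y))+\sum_{i=1}^nw_i(x)w_i(y)\big(\kappa(u_i(x),u_i(y))+\kappa(v_i(x),v_i(y))\big).$$

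Let $B$ be a bounded set containing the ranges of all $u_i$ and $v_i$.

**Corollary 10.** *The function $\kappa_{\mathbb G}$ is a kernel that is invariant in each argument. If an invariant function $f$ agrees on $B$ with some $\tilde f\in\mathbb H$, then $f$ is in the Hilbert space of $\kappa_{\mathbb G}$, with norm at most $\sqrt{2n+1}\,\|\tilde f\|_{\mathbb H}$.*

*Proof.* A feature map into $\mathbb H^{2n+1}$ has the components $\kappa(u_0(x),\cdot)$, $w_i(x)\kappa(u_i(x),\cdot)$ and $-w_i(x)\kappa(v_i(x),\cdot)$. By (2), its inner product with $(\tilde f,\dots,\tilde f)$ is $f(x)$. ∎

## 6 Related work and additional references

**In invariant theory.** Schwarz [20] proved that smooth invariants of a compact group are smooth functions of generating invariant polynomials, and Mather [15] obtained a linear solution operator. For finitely many derivatives there is a loss, found by Whitney [21] for even functions and studied for general groups by Rumberger [19]. Theorem 5 removes this loss by changing the inner map. For discrete groups, Billera's theorem that the hat functions of a triangulation generate the continuous piecewise polynomials [4] is close in spirit. It uses one coordinate per vertex.

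**In machine learning.** Bi-Lipschitz invariants are studied in [5, 8]. Lipschitz invariant functions factor through them with Lipschitz outer functions [3], but the bi-Lipschitz property alone says nothing about higher derivatives. Dym, Lawrence and Siegel [10] prove that continuous sections fail to exist for standard groups, and propose weighted frames instead. The evaluation points of such a frame lie on the orbit and need not vary continuously. Ours leave the orbit and are Lipschitz, which is what allows them to serve as coordinates. We are not aware of an earlier identity of the form (2) for general groups.

**In geometry and topology.** Bi-Lipschitz embeddability by itself is known for flat orbifolds [11] and for compact groups. The proof of the latter in [5] uses an induction over slices, as we do. Length-preserving embeddings of polyhedra are also known [16]. What is new here is that the embedding preserves smoothness, in a dimension that depends only on $n$.

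Identity (2) resembles Kolmogorov's superposition theorem, and Lemma 11 uses the pigeonhole argument behind the covers of Kolmogorov and Ostrand [18]. The dimension count in Lemma 15 is of the type used in [9]. The gluing of local retractions in Lemma 16 follows the idea of Hanner's theorem on neighborhood retracts [14].

## 7 Some open problems

**Dimension.** Proposition 4 shows that the number of terms is optimal for compact groups. It does not show that a bi-Lipschitz lossless embedding needs dimension of order $n^2$. We do not know whether it does, even for $\{\pm I\}$.

**Constants and computation.** The dimension and the bound on $E$ depend only on $n$, but the Lipschitz constants of $\rho$ depend on the group. We make no claim about their size, or about the cost of evaluating $\rho$.

**Smooth isometric embeddings.** The two parts of Corollary 7 use different maps. We have not shown that one map, in dimension $O(n^2)$, can have both properties.

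# Appendix

Appendices A and B prove the two parts of Theorem 1. Appendix C proves Theorem 2 and is independent of them.

## A Proofs I: Piecewise affine projectors

Let $\mathbb G$ be crystallographic.

**Lemma 11.** *There are an invariant, locally finite decomposition of $\mathbb R^n$ into a complex of convex polytopes, and invariant subcomplexes $A_0,\dots,A_n$ that cover $\mathbb R^n$, such that each $A_i$ has a section $\sigma_i$ that is affine on each of its closed cells.*

*Proof.* 1° *Coordinates.* Take the barycentric subdivision of the Voronoi tiling of an orbit. Color each vertex by the dimension of the face of which it is the barycenter. Every $n$-simplex has one vertex of each color $0,\dots,n$, and $\mathbb G$ preserves colors. The barycentric coordinates $t_0,\dots,t_n$, indexed by color, are hence continuous invariant functions. Denote their sorted values by $t_{(0)}\ge\dots\ge t_{(n)}$.

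2° *The cover.* Let $A_i$ be the closed set of points at which no $j\in\{0,\dots,n-1\}$ satisfies

$$(i+1)\,t_{(j+1)}<t_{(j)}<(i+2)\,t_{(j+1)}.\tag{4}$$

At a given point, each $j$ excludes at most one $i$. The $n+1$ sets therefore cover $\mathbb R^n$.

3° *The sections.* For $x\in A_i$, list the vertices at which $x$ has a positive coordinate, in decreasing order of these coordinates. Cut the list into blocks wherever $t_{(j)}\ge(i+2)t_{(j+1)}$, and reorder each block by color. Call the result $\Lambda(x)$. It is well defined, since equal coordinates lie in the same block, and $\Lambda(gx)=g\Lambda(x)$.

Enumerate all vertices by the natural numbers. Choose $g$ such that $g\Lambda(x)$ is lexicographically smallest, and set $\sigma_i(x):=gx$. Any two such $g$ agree on $\Lambda(x)$, and hence at $x$. Thus $\sigma_i$ is a section.

4° *Continuity.* Let $x'\in A_i$ be close to $x$. The ratios of consecutive positive coordinates of $x$ change little, and cannot enter the interval in (4). The cuts between them therefore stay in place. Any new vertices have small coordinates and are separated from the old ones by a cut. Hence $\Lambda(x)$ is an initial segment of $\Lambda(x')$, and every $g$ that is minimal for $x'$ is minimal for $x$. That shows $|\sigma_i(x')-\sigma_i(x)|=|x'-x|$.

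5° *Cells.* Cut each simplex along all hyperplanes $t_a=c\,t_b$, where $a\ne b$ and $c\in\{1,\dots,n+2\}$. Membership in $A_i$ and the list $\Lambda$ are constant on the relative interior of each resulting cell. So $\sigma_i$ is affine there, and by continuity on the closed cell. ∎

*Proof of Theorem 1(a).* Let $\mathcal K$ be the barycentric subdivision of the complex in Lemma 11. Extend $\sigma_i$ to an invariant map $S_i$ that is affine on each simplex of $\mathcal K$, by assigning the value $0$ to all vertices outside $A_i$. Set

$$B_i:=A_i\cup\dots\cup A_n,\qquad B_{n+1}:=\varnothing.$$

Since $\mathcal K$ is a barycentric subdivision, $\tau\cap B_i$ is a face of $\tau$, possibly empty, for each simplex $\tau\in\mathcal K$.

We define $y_i$ and $w_i$ at the barycenter $b(\tau)$ of each $\tau\in\mathcal K$ as

$$y_i(b(\tau)):=\begin{cases}b(\tau\cap B_i)&\text{if }\tau\cap B_i\ne\varnothing\\ b(\tau)&\text{otherwise,}\end{cases}\qquad w_i(b(\tau)):=\begin{cases}1&\text{if }\tau\subset B_i\\0&\text{otherwise,}\end{cases}$$

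and interpolate affinely on the barycentric subdivision of $\mathcal K$. Then $y_i$ is equivariant and $w_i$ is invariant. Moreover $y_0=\mathrm{id}$, $w_0=1$ and $w_{n+1}=0$. Set

$$u_i:=S_i\circ y_i,\qquad v_{i+1}:=S_i\circ y_{i+1}.$$

These maps are invariant, continuous and piecewise affine. They are Lipschitz, as are the $w_i$, since there are finitely many orbits of simplices.

It remains to verify Lemma 3. Write $x$ as a convex combination, with positive coefficients, of the barycenters of a chain $\tau_0\subset\dots\subset\tau_r=\tau$. If $w_i(x)>0$, then $\tau_0\subset B_i$. All simplices in the chain then meet $B_i$, so

$$w_i(x)>0\quad\Longrightarrow\quad y_i(x)\in\tau\cap B_i.\tag{5}$$

If $\tau\cap B_i=\tau\cap B_{i+1}$, the definitions give (T). Otherwise, the simplex $\tau\cap B_i$ is not contained in $B_{i+1}$, and so lies in $A_i$. Since $S_i$ is a section on $A_i$, applying (5) to $i$ and $i+1$ gives (L). ∎

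## B Proofs II: Smooth projectors

Let $\mathbb G$ be crystallographic, and set $\delta(x):=\min_{g\ne\mathrm{id}}|gx-x|$. This function is invariant, bounded and Lipschitz. The set $U:=\{\delta>0\}$ of points with trivial stabilizer is open and dense, and $U/\mathbb G$ is a Riemannian manifold.

**Fact 12** ([2]). *Let $a$ be a Lipschitz function on a Riemannian manifold, and $\epsilon$ a positive continuous function. There is a smooth Lipschitz function $\tilde a$ with $|\tilde a-a|\le\epsilon$.*

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The next lemma merges nearby points of an orbit.

**Lemma 13.** *There are constants $s_*,C_*>0$ and a map $\Phi:\mathbb R^n\times(0,s_*]\to\mathbb R^n$ that is smooth, has bounded first derivatives, is equivariant in $x$, and satisfies:*

1. *$|\Phi(x,s)-x|\le C_*s$.*
2. *$\Phi(x,s)=x$ if $C_*s\le\delta(x)$.*
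3. *$\Phi(gx,s)=\Phi(x,s)$ if $|gx-x|\le s$.*

*Proof.* Since the quotient is compact, there is an integer $\nu$ such that, for every $x$, at most $\nu$ elements satisfy $|gx-x|\le1$. For $s\le\frac12$, define

$$T(x,s):=\frac{\sum_g\chi(|gx-x|/s)\,gx}{\sum_g\chi(|gx-x|/s)}.$$

This map is smooth and equivariant, and $|T(x,s)-x|\le2s$. Its first derivatives are bounded: there are at most $\nu$ terms, the denominator is at least $1$, and the weights have derivatives of order $1/s$ and multiply displacements of order $s$.

Set $s_*=10^{-\nu}$, $x_0=x$, $x_{l+1}=T(x_l,10^ls)$ and $\Phi(x,s):=x_\nu$. Claims 1 and 2 hold with $C_*=2\cdot10^\nu$.

For claim 3, let $H_l$ and $H'_l$ be the sets of elements that move $x_l$ by at most $10^ls$ and $2\cdot10^ls$. The triangle inequality gives

$$H_0\subset H_0'\subset H_1\subset\dots\subset H'_{\nu-1}\qquad\text{and}\qquad H_lH_l\subset H'_l.$$

These sets have between $1$ and $\nu$ elements, so $H_l=H'_l$ for some $l<\nu$. Then $H_l$ is a group, and $x_{l+1}$ is the average of $x_l$ over it. Thus $H_0$ fixes $x_{l+1}$, and by equivariance it fixes $x_\nu$. ∎

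*Proof of Theorem 1(b).* 1° *Scales.* Let $A_i$ and $S_i$ be as in Appendix A, and let $L$ bound the Lipschitz constants of the $S_i$. Set $K=20(L+1)$ and $t_*=s_*/(2^{n+1}K)$. For $\eta>0$, Fact 12 provides invariant smooth maps $a_i$ and $\tilde S_i$ on $U$, with bounded first derivatives, such that

$$\eta\delta\le a_i-\operatorname{dist}(\cdot,A_i)\le3\eta\delta\qquad\text{and}\qquad|\tilde S_i-S_i|\le\eta\delta.$$

For $a,b>0$, set $\mu(a,b):=b+\chi(a/b)(a-b)$. This function has bounded first derivatives, equals $b$ if $a\ge2b$, and satisfies

$$\min\{a,b\}\le\mu(a,b)\le\min\{a,2b\}.$$

On $U$, define

$$s_{n+1}:=t_*,\qquad s_i:=\mu(a_i,s_{i+1}),\qquad y_i:=\Phi(x,Ks_i),\qquad w_i:=\chi(2s_i/t_*).$$

Then $0<Ks_i\le s_*$ and $w_{n+1}=0$. Since the $A_i$ cover $\mathbb R^n$, we have $s_0\le2^n\min_ia_i\le3\cdot2^n\eta\delta$. We choose $\eta$ so small that $y_0=x$ and $w_0=1$.

2° *Lifts.* By (1), $d_{\mathbb G}(x,\tilde S_i(x))\le(L+1)a_i(x)$. If $s>a_i(x)/5$, some $g$ therefore satisfies $|gx-\tilde S_i(x)|<Ks/4$. For such $s\le s_*/K$, define

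$$\Psi_i(x,s):=\Phi(gx,Ks)\qquad\text{for any }g\text{ with }|gx-\tilde S_i(x)|\le Ks/2.$$

By claim 3 of Lemma 13, the choice of $g$ does not matter. The same $g$ can be used in a neighborhood of $(x,s)$. Hence $\Psi_i$ is invariant and smooth, with bounded first derivatives. It lies on the orbit of $\Phi(x,Ks)$, within distance $O(s)$ of $\tilde S_i(x)$.

3° *The identity.* Set $\beta_i:=\chi(a_i/(2s_{i+1}))$ and

$$u_i:=\tilde S_i+\beta_i\big(\Psi_i(\cdot,s_i)-\tilde S_i\big),\qquad v_{i+1}:=\tilde S_i+\beta_i\big(\Psi_i(\cdot,s_{i+1})-\tilde S_i\big).$$

On the support of $\beta_i$, both $s_i$ and $s_{i+1}$ are at least $a_i/4$, so these maps are well defined and smooth on $U$. Where $\beta_i=1$, condition (L) holds. Where $\beta_i<1$, we have $s_i=s_{i+1}$, and (T) holds. That proves (2) on $U$.

Where $\nabla\beta_i\ne0$, it is of order $1/s_{i+1}$ and multiplies a term of order $s_i=s_{i+1}$. All maps therefore have bounded first derivatives on $U$.

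4° *Extension.* Let $x,y\in U$ satisfy $|x-y|=d_{\mathbb G}(x,y)$. Suppose $g\ne\mathrm{id}$ fixes an interior point $z$ of the segment from $x$ to $y$. Since $gy\ne y$, the path from $x$ through $z$ to $gy$ has length $|x-y|$ and is not straight. That contradicts minimality, so the segment lies in $U$.

It follows that $u_i,v_i,w_i$ are Lipschitz on $U$, and they extend continuously to $\mathbb R^n$. Identity (2) extends to $\mathbb R^n$ for continuous $f$. At a given point it involves only finitely many orbits, so it holds for all invariant $f$. ∎

## C Proofs III: Compact groups

### C.1 Tools: Slices

Let $\mathbb G\subset O(n)$ be compact, with Lie algebra $\mathfrak g$. Distances in $\mathbb G$ are measured in the operator norm $\|\cdot\|$. Let $V\subset\mathbb R^n$ be an invariant subspace, and $V^{\mathbb G}$ its subspace of fixed vectors. For a unit vector $\xi\in V$, set $H:=\mathbb G_\xi$ and $W:=V\cap(\mathfrak g\xi)^\perp$. The following is a quantitative form of the slice theorem [7].

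**Lemma 14.** *There are $\varepsilon,C>0$ such that, for all $g\in\mathbb G$ and all $\zeta,\zeta'\in W$ of norm at most $\varepsilon$, some $h\in H$ satisfies*

$$\|g-h\|+|h\zeta-\zeta'|\;\le\;C\,|g(\xi+\zeta)-(\xi+\zeta')|.\tag{6}$$

*Proof.* Let $\mathfrak m$ be a complement in $\mathfrak g$ of the Lie algebra of $H$. The map $(X,\zeta)\mapsto e^X(\xi+\zeta)$ from $\mathfrak m\times W$ to $V$ has an invertible derivative at zero, and so is bi-Lipschitz near zero. If $\varepsilon$ is small and $|g\xi-\xi|\le4\varepsilon$, then $g=e^Xh$ with $h\in H$ and $X\in\mathfrak m$ small, and (6) follows. Otherwise, the right side of (6) is at least $2C\varepsilon$, and $h=I$ works for large $C$. ∎

We call $\{x\in V:\operatorname{dist}(x,\mathbb G\xi)\le\varepsilon\}$ the **tube** around $\xi$. Passing to a nearest point of $\mathbb G\xi$ shows that each point in the tube has the form $g(\xi+\zeta)$, with $\zeta\in W$ and $|\zeta|\le\varepsilon$. Inequality (6) has three consequences:

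- The orbit $H\zeta$ is a well-defined Lipschitz function of the point.
- The stabilizer of $\xi+\zeta$ is $H_\zeta$.
- If $F:W\to V$ is $H$-equivariant and Lipschitz, then $g(\xi+\zeta)\mapsto gF(\zeta)$ is a well-defined equivariant Lipschitz map on the tube.

### C.2 Three inductions

The next three lemmas use induction on $\dim V-\dim V^{\mathbb G}$, over all pairs $(\mathbb G,V)$. They are trivial if $V=V^{\mathbb G}$. The group acts trivially on the orthogonal summand $V^{\mathbb G}$, so in the inductive step we may assume $V^{\mathbb G}=0$. The hypothesis then applies to each pair $(H,W)$, because $H$ fixes $\xi\in W$.

We also use that a Lipschitz map on a subset of the unit sphere has a Lipschitz, positively homogeneous extension to the cone over that subset.

**Lemma 15.** *The space $\mathbb R^n$ can be covered by $q$ nonempty invariant sets that have Lipschitz sections.*

*Proof.* 1° *A family of sections.* We show by induction that there is a finite set $J$ and an invariant semialgebraic map $b:V\to[0,3]^J$, constant on open rays, such that

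$$A(z,\gamma):=\{x:|b_j(x)-z_j|\ge\gamma\text{ for all }j\in J\}$$

has a Lipschitz section for all $z\in(1,2)^J$ and $\gamma>0$. The map $b$ need not be continuous. If $V=V^{\mathbb G}$, take $J=\varnothing$.

Choose finitely many unit vectors $\xi_a$, with tube radii $\varepsilon_a$, such that every unit vector is at distance less than $\varepsilon_a/3$ from some orbit $\mathbb G\xi_a$. Let $b^a$ be the map for the slice at $\xi_a$. For $|x|=1$, define the coordinates of $b(x)$ as

$$b_a(x):=\min\{3,\;3\operatorname{dist}(x,\mathbb G\xi_a)/\varepsilon_a\}\qquad\text{and}\qquad b_{a,j}(x):=b^a_j(\zeta).$$

The second formula applies if $x=g(\xi_a+\zeta)$ is in the $a$th tube. Outside it, set $b_{a,j}(x)=0$. Extend $b$ along rays, with $b(0)=0$. Compact linear groups are algebraic, so $b$ is semialgebraic.

For a unit vector $x\in A(z,\gamma)$, let $a$ be the first index with $b_a(x)<z_a$. Set $\sigma(x):=\xi_a+\sigma_a(\zeta)$, where $\sigma_a$ is the section in the slice for the thresholds $(z_{a,j})_j$. By (6), $\sigma$ is Lipschitz among points with the same index. If $x$ and $x'$ have indices $a<a'$, then $b_a(x')-b_a(x)\ge2\gamma$, so $|x-x'|$ is bounded below. Hence $\sigma$ is Lipschitz on the unit vectors in $A(z,\gamma)$, and we extend it homogeneously.

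2° *Choice of thresholds.* Now let $V=\mathbb R^n$. Generating invariant polynomials identify the quotient of the unit sphere with a semialgebraic set of dimension $q-1$. Semialgebraic images and closures do not raise dimension [6, §2.8]. The compact set $Z_0:=\overline{b(V)}$ thus has dimension at most $q-1$.

A nonempty semialgebraic set meets all but finitely many of a family of parallel hyperplanes in a set of smaller dimension. We can therefore choose $z^0,\dots,z^{q-1}\in(1,2)^J$ successively, such that

$$Z_{i+1}:=\{p\in Z_i:p_j=z^i_j\text{ for some }j\}$$

is empty or has smaller dimension than $Z_i$. Then $Z_q=\varnothing$. By compactness, $\max_i\min_j|p_j-z^i_j|\ge\gamma$ on $Z_0$, for some $\gamma\in(0,1)$. The sets $A(z^i,\gamma)$ cover $\mathbb R^n$, and each contains $0$. ∎

Call a nonempty invariant set $Y\subset V$ **saturated** if $y\in Y$ and $\mathbb G_{y'}\supset\mathbb G_y$ imply $y'\in Y$. Such a set is a cone, and satisfies $Y+V^{\mathbb G}=Y$. It is closed, because stabilizers in a tube are conjugate to subgroups of the stabilizer of its center.

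**Lemma 16.** *For every saturated set $Y$, there is an equivariant Lipschitz map $R:V\to Y$ that fixes each point of $Y$.*

*Proof.* Let $Y^1$ be the set of unit vectors in $Y$. If it is empty, take $R=0$.

For $\xi\in Y^1$, let $Y'$ be the set of $\zeta\in W$ such that $\xi+t\zeta\in Y$ for all small $t>0$. Since the stabilizer of $\xi+t\zeta$ is $H_\zeta$, this set is saturated for $H$. By induction, it has a retraction $R'$. On a sufficiently thin tube,

$$R_\xi\big(g(\xi+\zeta)\big):=g(\xi+R'\zeta)$$

is then an equivariant Lipschitz map into $Y$ that fixes the points of $Y$.

Let $\chi_\xi$ be an invariant Lipschitz function that is supported in this tube and equals $1$ near $\mathbb G\xi$. Choose finitely many $\xi$ such that the interiors of the sets $\{\chi_\xi=1\}$ cover $Y^1$. Let $P$ be the composition of the corresponding maps $\mathrm{id}+\chi_\xi(R_\xi-\mathrm{id})$.

Each of these maps is Lipschitz and fixes $Y$. If $x$ is close to some $y\in Y^1$, all partial compositions therefore keep it close to $y$. One of the maps then sends it into $Y$, where it remains. By compactness, there is a $\gamma>0$ such that $P(x)\in Y$ whenever $\operatorname{dist}(x,Y^1)\le\gamma$. For $|x|=1$, set

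$$R(x):=\big(1-\operatorname{dist}(x,Y^1)/\gamma\big)_+\,P(x),$$

and extend homogeneously. ∎

**Lemma 17.** *There is a constant $C$ such that, for each $y\in V\setminus V^{\mathbb G}$, some $y^*\in V$ satisfies $\mathbb G_{y^*}\supsetneq\mathbb G_y$ and*

$$|y-y^*|\operatorname{dist}(g,\mathbb G_y)\le C|gy-y|\qquad\text{for all }g\in\mathbb G.$$

*Proof.* By homogeneity, let $|y|=1$. Finitely many tubes cover the sphere, so we may assume $y=\xi+\zeta$ in a fixed tube. Then $\mathbb G_y=H_\zeta$. Given $g$, choose $h$ as in (6), with $\zeta'=\zeta$.

If $H_\zeta=H$, take $y^*=0$, and the claim follows from (6). Otherwise, take $y^*=\xi+\zeta^*$, where $\zeta^*$ is given by induction. We may assume $|\zeta-\zeta^*|\le|\zeta|$, since we could otherwise replace $\zeta^*$ by $0$. Then $\mathbb G_{y^*}\supset H_{\zeta^*}\supsetneq\mathbb G_y$, and

$$|\zeta-\zeta^*|\operatorname{dist}(g,H_\zeta)\le\varepsilon\|g-h\|+C'|h\zeta-\zeta|\le C''|gy-y|.\qquad∎$$

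### C.3 Nearest points on orbits

Call an orbit **$r$-thick** if any two of its points with $|p-p'|\le r$ satisfy $p'=e^Xp$ for some $X\in\mathfrak g$ with $\|X\|\le|p-p'|/r$. An $r$-thick orbit is $r'$-thick for all $r'\le r$. The next lemma is a version of the Lipschitz property of projections onto sets of positive reach [12], in which the set varies as well.

**Lemma 18.** *Let $O$ and $O'$ be orbits at distance $d$, and let $O'$ be $r$-thick. Let $p\in O$ be nearest to $a$, and $p'\in O'$ nearest to $a'$. If $|a-p|$ and $|a'-p'|$ are at most $r/10$, then*

$$|p-p'|\le4(|a-a'|+d).$$

*In particular, the nearest point $p'$ is unique.*

*Proof.* If $|a-a'|+d\ge r/10$, the triangle inequality suffices. Otherwise, let $p''\in O'$ be nearest to $p$, so that $|p-p''|=d$. Set $\Delta:=p'-p''$. Then $|\Delta|\le3r/10$ and $|a-p''|\le r/5$.

Write $p'=e^Xp''$ with $\|X\|\le|\Delta|/r$. Taylor's formula gives $\Delta=Xp''+\omega$, where $|\omega|\le\frac12\|X\||Xp''|$. It follows that $|Xp''|\le2|\Delta|$, and hence $|\omega|\le|\Delta|^2/r$.

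The first-order conditions for $p$ and $p''$ are $\langle a-p,Xp\rangle=0$ and $\langle p-p'',Xp''\rangle=0$. They show

$$\langle a-p'',Xp''\rangle=\langle a-p,X(p''-p)\rangle\le|\Delta|\,d/10.$$

Since $p'$ is at least as close to $a'$ as $p''$ is,

$$|\Delta|^2\le2\langle a'-p'',\Delta\rangle\le2|a-a'||\Delta|+\tfrac15|\Delta|\,d+\tfrac25|\Delta|^2.$$

Thus $|\Delta|\le\frac{10}3|a-a'|+\frac13d$, and $|p-p'|\le|\Delta|+d$ gives the claim. ∎

### C.4 Moving towards the fixed points

From here on, $V=\mathbb R^n$. There are finitely many conjugacy classes of stabilizers [7]. Number them $0,\dots,m$, such that a strictly larger stabilizer has a larger number. Let $Y_l$ be the set of points whose class has number at least $l$. These sets are saturated, with $Y_0=V$ and $Y_m=V^{\mathbb G}$. Let $R_l$ be the retraction onto $Y_l$ given by Lemma 16. For each $x$, define

$$x_0:=x,\qquad x_{l+1}:=R_{l+1}(x_l),\qquad\ell_l(x):=|x_{l+1}-x_l|\qquad(0\le l<m).$$

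The points $x_l$ are equivariant Lipschitz functions of $x$. The lengths $\ell_l$ and the endpoint $x_m$ are invariant.

If $\ell_l>0$, then $x_l\notin Y_{l+1}$, and the point $x_l^*$ of Lemma 17 lies in $Y_{l+1}$. Since $R_{l+1}$ is Lipschitz and fixes $x_l^*$, we have $\ell_l\le C|x_l-x_l^*|$. Hence

$$\ell_l\operatorname{dist}(g,\mathbb G_{x_l})\le C'|gx_l-x_l|\qquad\text{for all }g\in\mathbb G.$$

Every $g\in\mathbb G$ close to $I$ has the form $e^X$, with $X\in\mathfrak g$ and $\|X\|\le2\|g-I\|$. There is therefore a constant $\theta>0$ such that

$$\mathbb Gx_l\text{ is }\theta\ell_l\text{-thick whenever }\ell_l>0.\tag{7}$$

Let $[z]_r$ denote the projection of $z$ onto the ball of radius $r\ge0$ around zero. It is jointly Lipschitz in $z$ and $r$. For $t\ge0$, define

$$\Phi(x,t):=x_m+\sum_{l<m}[x_l-x_{l+1}]_{r_l(t)},\qquad r_l(t):=(\ell_0+\dots+\ell_l-t)_+.$$

This is the point reached after traveling a distance $t$ along the polygon $x_0,\dots,x_m$, stopping at $x_m$. The map $\Phi$ is equivariant and Lipschitz, with $\Phi(x,0)=x$. The next lemma shows that travel along this polygon turns an approximate section into an exact one.

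**Lemma 19.** *Let $A\ne\varnothing$ have a Lipschitz section. For every sufficiently large $K$, there is a Lipschitz map $\Psi:\mathbb R^n\times[0,\infty)\to\mathbb R^n$, invariant in $x$, such that*

$$\Psi(x,s)\in\mathbb G\,\Phi(x,Ks)\qquad\text{whenever }\operatorname{dist}(x,A)\le s.$$

*Proof.* We first work on $\mathcal T:=\{(x,s):s>0,\ \operatorname{dist}(x,A)\le s\}$.

1° *Approximate lifts of the polygon.* Let $S$ be an invariant $L$-Lipschitz extension of the section, and let $\lambda\ge1$ bound the Lipschitz constants of the $R_l$. Set $D:=(L+1)\lambda^m$ and $K_0:=10D/\theta$, and define

$$\chi_l:=\min\big\{1,\,(\ell_l/(K_0s)-1)_+\big\}.$$

Start with $a_0:=S(x)$. Given $a_l$, let $p_l$ be a point of $\mathbb Gx_l$ nearest to $a_l$, and set

$$e_l:=p_l-a_l,\qquad b_l:=a_l+\chi_le_l,\qquad a_{l+1}:=R_{l+1}(b_l).$$

By (1), $|e_0|\le(L+1)s$. Since $R_{l+1}(p_l)\in\mathbb Gx_{l+1}$, we have $|e_{l+1}|\le\lambda|e_l|$. Thus $|e_l|\le Ds$ for all $l$. Where $\chi_l>0$, the orbit $\mathbb Gx_l$ is $10Ds$-thick by (7), and $p_l$ is unique by Lemma 18. Hence $b_l$ is well defined and invariant.

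2° *The lifts are Lipschitz.* Suppose $a_l$ is Lipschitz on $\mathcal T$. Consider two points $(x,s)$ and $(x',s')$ with $s\le s'$, and mark quantities at the second by a prime. Then

$$|\chi_le_l-\chi'_le'_l|\le Ds'|\chi_l-\chi'_l|+\min\{\chi_l,\chi_l'\}\,|e_l-e'_l|.$$

The function $s\chi_l=\min\{s,(\ell_l/K_0-s)_+\}$ is Lipschitz, and

$$s'|\chi_l-\chi_l'|\le|s\chi_l-s'\chi'_l|+|s-s'|.$$

That bounds the first term by a constant times the distance between the two points. The second term vanishes unless both cutoffs are positive. In that case, Lemma 18 with $r=10Ds'$ gives the same kind of bound. So $b_l$ and $a_{l+1}$ are Lipschitz, and by induction this holds for all $l$.

3° *Exactness.* Let $K\ge2mK_0$, and define

$$\Psi(x,s):=x_m+\sum_{l<m}[b_l-a_{l+1}]_{r_l(Ks)}.$$

This map is invariant and Lipschitz on $\mathcal T$. If $r_l(Ks)>0$, then $\ell_j>2K_0s$, and hence $\chi_j=1$, for some $j\le l$.

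If no cutoff equals $1$, all radii therefore vanish, and $\Psi(x,s)=x_m=\Phi(x,Ks)$. Otherwise, let $j$ be the first index with $\chi_j=1$. The radii with $l<j$ vanish, and $b_j=gx_j$ for some $g$. Equivariance gives $a_{j+1}=gx_{j+1}$. This point is on the orbit of $x_{j+1}$, so $e_{j+1}=0$ if $j+1<m$. Continuing in this way shows

$$b_l-a_{l+1}=g(x_l-x_{l+1})\qquad\text{for all }l\ge j.$$

As $gx_m=x_m$, we obtain $\Psi(x,s)=g\Phi(x,Ks)$.

4° *Extension.* Extend $\Psi$ to an invariant Lipschitz map on $\mathbb R^n\times[0,\infty)$. The claim for $s=0$ follows by letting $s\downarrow0$. ∎

### C.5 Proof of Theorem 2

Set $k=q-1$, and let $A_0,\dots,A_k$ be the sets in Lemma 15. Let $\Psi_i$ be the map of Lemma 19 for $A_i$, with the same $K$ for all $i$. For $i\le k$, define

$$s_i(x):=\operatorname{dist}(x,A_i\cup\dots\cup A_k),\qquad y_i:=\Phi(x,Ks_i),\qquad u_i:=\Psi_i(x,s_i),$$

and $w_i:=1$. For $i<k$, set $v_{i+1}:=\Psi_i(x,s_{i+1})$. The maps $u_i$ and $v_i$ are invariant and Lipschitz. Since $s_0=0$, we have $y_0=x$.

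Let $i<k$. If $s_i=s_{i+1}$, condition (T) of Lemma 3 holds. Otherwise $\operatorname{dist}(x,A_i)=s_i<s_{i+1}$, and Lemma 19 gives (L). For $i=k$, we have $s_k=\operatorname{dist}(x,A_k)$ and $w_{k+1}=0$, so (L) holds for any choice of $y_{k+1}$ and $v_{k+1}$. That proves (2).

Finally, restrict the maps to the unit sphere and extend them homogeneously. Identity (2) at $tx$, for $|x|=1$ and $t\ge0$, is the identity at $x$ applied to the invariant function $f(t\,\cdot)$. ∎
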